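\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\dtmc}{\mathcal{M}}
\newcommand{\tpm}{\mathbf{P}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\BU}{\,\mathcal{U}^{[k_1,k_2]}\,}
\newcommand{\X}{\bigcirc}
\newcommand{\F}{\Diamond}
\newcommand{\tru}{\mathtt{true}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\GapL}{\mathsf{GapL}}
\newcommand{\CP}[1]{\mathsf{C}_{#1}\mathsf{P}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\val}{\mathit{val}}
\newcommand{\bv}{\mathbf{b}}

\title{HyperPCTL on Markov Chains: PSPACE-Completeness and a Trichotomy under Bounded Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the complexity of HyperPCTL model checking on finite discrete-time Markov chains with rational probabilities. \'Abrah\'am and Bonakdarpour proved $\PSPACE$-hardness and left membership open. We show that the problem is in $\PSPACE$ for the full logic, even with step bounds in binary. For every fixed formula it is in probabilistic logspace, and for some formula it is complete for that class. We then classify all fixed chains with respect to prenex formulas with a bounded number of quantifier alternations. A rank and cycle criterion gives three cases: the problem is $\PSPACE$-complete already at constant nesting depth of the probability operator; or it is $\PSPACE$-complete, but in the counting hierarchy at every constant depth; or it is in the counting hierarchy with no restriction on depth. Our lower bounds use no quantifier alternation.
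\end{abstract}

\section{Introduction}

The logic PCTL~\cite{hj94} describes the probabilities of events in the execution of a system from one state. Requirements such as probabilistic noninterference and differential privacy relate several executions, and are therefore \emph{hyperproperties}~\cite{cs10}. To express them, \'Abrah\'am and Bonakdarpour~\cite{ab18} introduced HyperPCTL. Its quantifiers choose states of a discrete-time Markov chain (DTMC), and its probability operators refer to independent copies of the chain that run from these states in lockstep.

Two complexity results are given in~\cite{ab18}. Model checking takes polynomial time for a fixed formula, and it is $\PSPACE$-hard in general. The algorithm uses exponential space. The authors leave open whether polynomial space suffices, and ask for tighter upper and lower bounds in the size of the formula. To our knowledge, this gap has remained open.

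Their lower bound also raises a second question. It encodes quantified Boolean formulas by unboundedly many quantifier alternations and uses no probability operator. The specifications that motivate the logic, however, have a single block of quantifiers. For such formulas, the complexity turns out to depend on the chain. Consider three chains, each with two differently labeled states:
\begin{equation}\label{eq:three}
\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix},\qquad
\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}.
\end{equation}
The first has a noisy memory of its previous state. We will see that comparing two unnested until probabilities over many copies of it is $\PSPACE$-hard, although every tuple of states can follow every other. The second can record one irreversible event per copy. Its alternation-free problem is $\PSPACE$-complete, but falls into the counting hierarchy $\CH$ once the nesting of probability operators is bounded. The third has no memory, and its alternation-free problem is in $\CH$ regardless of nesting.

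For finite DTMCs with rational probabilities, we prove the following.
\begin{itemize}
\item Model checking full HyperPCTL is $\PSPACE$-complete (Theorem~\ref{thm:pspace}). The upper bound covers binary step bounds, arithmetic on probabilities, and quantifiers inside probability operators.
\item For each fixed formula, the problem is in unbounded-error probabilistic logspace $\PL$, and for some formula it is $\PL$-complete (Theorem~\ref{thm:pl}).
\item For prenex formulas with a bounded number of quantifier blocks, \emph{every} fixed chain behaves like one of the three in~\eqref{eq:three} (Theorem~\ref{thm:tri}). The case can be read off the bisimulation quotient of the chain.
\end{itemize}
The first two results apply established tools of parallel linear algebra. Most of the work lies in the third. Its main step turns any recurrent memory, however noisy, into an exact one by making the errors cancel in a difference of two probabilities.

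\paragraph{Organization.} Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:mc} treats the general problem and fixed formulas, and Section~\ref{sec:fixed} treats fixed chains. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

\section{HyperPCTL}\label{sec:logic}

In this section, we recall the definitions of~\cite{ab18} and fix the encoding of the input.

\begin{definition}
A \emph{DTMC} $\dtmc=(S,\tpm,\AP,L)$ consists of a finite nonempty set $S$ of states, a stochastic matrix $\tpm\in\mathbb{Q}^{S\times S}$, a finite set $\AP$ of atomic propositions, and a labeling $L:S\to2^{\AP}$. Its \emph{$n$-ary self-composition} has state set $S^n$ and transition matrix $\tpm_n(x,y)=\prod_{i=1}^n\tpm(x_i,y_i)$.
\end{definition}

Transitions, walks and cycles always refer to the positive entries of a matrix.

\subsection{Syntax}

State formulas $\psi$, probability expressions $p$, and path formulas $\varphi$ are given by
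\begin{align*}
\psi&::=\forall\sigma.\psi\mid\exists\sigma.\psi\mid\tru\mid a_\sigma\mid\psi\wedge\psi\mid\neg\psi\mid p\sim p,\\
p&::=\pr(\varphi)\mid c\mid p+p\mid p-p\mid p\cdot p,\\
\varphi&::=\X\psi\mid\psi\U\psi\mid\psi\BU\psi,
\end{align*}
where $a\in\AP$, $c\in\mathbb{Q}$, ${\sim}\in\{<,\le,=,\ge,>\}$, and $0\le k_1\le k_2$ are integers. We write $\F\psi$ for $\tru\U\psi$, and likewise with bounds. A \emph{sentence} has no free variables. The \emph{depth} of a formula is the nesting depth of $\pr$. Formulas are encoded as strings, and all numbers in formulas and chains are written in binary.

\subsection{Semantics}

A formula with variables among $\sigma_1,\dots,\sigma_n$, where $n\ge1$, is evaluated at a tuple $x\in S^n$. The atom $a_{\sigma_i}$ holds if $a\in L(x_i)$. A quantifier over $\sigma_i$ ranges over all replacements of $x_i$ by a state. Connectives and arithmetic have their usual meaning. The value $\llbracket\pr(\varphi)\rrbracket(x)$ is the probability that a path $\pi$ of the self-composition with $\pi[0]=x$ satisfies $\varphi$. Here $\X\psi$ holds if $\pi[1]\models\psi$, and $\psi_1\U\psi_2$ holds if there is $j\geq 0$ with $\pi[j]\models\psi_2$ and $\pi[i]\models\psi_1$ for all $i<j$. The bounded until also requires $k_1\le j\le k_2$.

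The truth of a sentence $\psi$ does not depend on $x$, and we write $\dtmc\models\psi$. In~\cite{ab18}, each quantifier appends a coordinate to the tuple. This is equivalent, because coordinates evolve independently and a subformula depends only on those of its free variables.

Let $\bv$ be the indicator vector of $\psi_2$ on $S^n$. Let $D_1$ and $D$ be the diagonal indicator matrices of $\psi_1$ and $\psi_1\wedge\neg\psi_2$. Obtain $D'$ from $D$ by keeping only those tuples from which a $\psi_2$-tuple is reachable through $(\psi_1\wedge\neg\psi_2)$-tuples. Splitting paths at the first admissible position that satisfies $\psi_2$ gives the standard identities
\begin{align}
\llbracket\pr(\X\psi_2)\rrbracket&=\tpm_n\bv,\label{eq:next}\\
\llbracket\pr(\psi_1\BU\psi_2)\rrbracket&=(D_1\tpm_n)^{k_1}\sum_{k=0}^{k_2-k_1}(D\tpm_n)^k\bv,\label{eq:bounded}\\
\llbracket\pr(\psi_1\U\psi_2)\rrbracket&=\sum_{k\ge0}(D\tpm_n)^k\bv=(I-D'\tpm_n)^{-1}\bv.\label{eq:until}
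\end{align}
From every tuple kept in $D'$, some walk leaves the kept set, so $D'\tpm_n$ has spectral radius below $1$. Hence $\det(I-zD'\tpm_n)$ has no zero for $z\in[0,1]$, and in particular $\det(I-D'\tpm_n)>0$.

\section{HyperPCTL Model Checking}\label{sec:mc}

The algorithm of~\cite{ab18} labels the self-composition with subformulas, from the inside out. We use the same order of evaluation, but recompute bits on demand instead of storing them. We rely on the following fact~\cite{berkowitz84,borodin77,cook85}: directed reachability, determinants of integer matrices, and iterated sums and products of integers and of integer matrices are computable in space $O(\log^2N)$ on inputs of length $N$.

Let $m$ be the length of the input $(\dtmc,\psi)$, let $n$ be the number of variables, and let $K$ be the maximum of $2$ and all step bounds. We attach a \emph{table} indexed by $S^n$ to each state subformula and each probability expression.
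\begin{enumerate}
\item The table of a state formula lists its truth values. It is obtained from the labeling, or from the tables of its children by a Boolean operation, a comparison, or a scan over one coordinate.
\item The table of $\pr(\varphi)$ lists its values as unreduced fractions with positive denominators. It is obtained from the tables of the operands of $\varphi$ by \eqref{eq:next}--\eqref{eq:until}, using Cramer's rule for the inverse.
\item The table of any other expression is constant, or is obtained from the tables of its children by entrywise arithmetic on fractions.
\end{enumerate}

\begin{theorem}\label{thm:pspace}
For a DTMC $\dtmc$ with rational probabilities and a HyperPCTL sentence $\psi$, one can decide $\dtmc\models\psi$ in space
\[
O\big(|\psi|\cdot(n\log|S|+\log m+\log K)^2\big).
\]
Consequently, the HyperPCTL model checking problem is $\PSPACE$-complete.
\end{theorem}

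\begin{proof}
Put $R=|S|^n\cdot m\cdot K$, and let $q$ be the product of the denominators in $\tpm$. Then $q^n\tpm_n$ is an integer matrix of dimension at most $R$ whose entries have $O(m^2)$ bits. After clearing denominators, the powers in~\eqref{eq:bounded} and the determinants for~\eqref{eq:until} have $R^{O(1)}$ bits. This bound does not grow with nesting, since the operands enter only through $0/1$ matrices and vectors. An expression has at most $m$ leaves, and each arithmetic operation on fractions adds the bit lengths of its arguments, plus at most one. So every table has length $R^{O(1)}$, with an absolute constant in the exponent.

Each table is obtained from the input and at most two child tables by a constant number of stages, each of which applies the operations listed above to data of length $R^{O(1)}$. It is therefore the output of a transducer with work space $O(\log^2R)$.

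To find one bit of a table, run its transducer, counting and discarding output bits until the required one appears. Whenever the transducer reads a bit of a child table, find that bit recursively. The recursion has at most $|\psi|$ levels. Each stores one work tape and a constant number of positions of $O(\log R)$ bits. This proves the bound, which is polynomial in $m$. Hardness is~\cite[Theorem~2]{ab18}.\qed
\end{proof}

For a fixed formula, the bound is polylogarithmic, and we can identify the exact class. A language is in $\PL$ if some probabilistic logspace, polynomial-time machine accepts precisely its members with probability greater than $1/2$. We use three known facts.
\begin{itemize}
\item The function class $\GapL$ contains the determinants and the entries of polynomially bounded powers of logspace-computable integer matrices. It is closed under subtraction and under polynomial-size sums and products~\cite{ao96,mv97}.
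\item $\PL$ consists of the sets $\{w\mid f(w)>0\}$ with $f\in\GapL$, and contains $\mathsf{NL}$~\cite{ao96}.
\item Uniform constant-depth, polynomial-size circuits with $\PL$ oracle gates decide only languages in $\PL$~\cite{ao96,ogihara98}.
\end{itemize}

\begin{theorem}\label{thm:pl}
For each fixed HyperPCTL sentence $\psi$, deciding $\dtmc\models\psi$ for DTMCs with rational probabilities is in $\PL$. For $\psi=\exists\sigma.\,\mathit{init}_\sigma\wedge\pr(\F\mathit{acc}_\sigma)>1/2$, it is $\PL$-complete under logspace reductions.
\end{theorem}

\begin{proof}
Now $n$ and $K$ are constants. We compute only the tables of state formulas and the matrices $D'$. Given the operand tables, each entry of $D'$ is an $\mathsf{NL}$ query. Given also $D'$, the numerator and the positive denominator of each value in \eqref{eq:next}--\eqref{eq:until} are $\GapL$ functions. After cross-multiplication, a fixed comparison at a given tuple is a sign test of a $\GapL$ function, and takes at most two $\PL$ queries. Connectives and quantifiers are Boolean gates. This is a uniform constant-depth, polynomial-size circuit with $\PL$ oracle gates.

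For hardness, take the configuration graph of a $\PL$ machine as a DTMC with absorbing halting configurations. Label the initial configuration with $\mathit{init}$ and the accepting ones with $\mathit{acc}$.\qed
\end{proof}

\section{Model Checking a Fixed Markov Chain}\label{sec:fixed}

We now fix the chain and take only the formula as input. The reduction of~\cite{ab18} works on every chain with two differently labeled states, so we bound the quantifier alternation. For $\kappa\ge1$ and $d\in\mathbb{N}\cup\{\infty\}$, let $\MC(\dtmc,\kappa,d)$ be the problem of deciding $\dtmc\models\psi$ for prenex sentences $\psi$ with at most $\kappa$ blocks of like quantifiers and depth at most $d$. Hardness refers to polynomial-time many-one reductions. The counting hierarchy $\CH\subseteq\PSPACE$ is the union of the classes $\CP{0}=\mathsf{P}$ and $\CP{k+1}=\mathsf{PP}^{\CP{k}}$~\cite{toran91,wagner86}.

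\subsection{Three Kinds of Chains}

Let $s\approx_0s'$ if $L(s)=L(s')$. Let $s\approx_{k+1}s'$ if $s\approx_ks'$ and both states enter each $\approx_k$-class with the same probability. After at most $|S|-1$ rounds, this refinement stabilizes at probabilistic bisimilarity~\cite{ls91}. A chain is \emph{reduced} if bisimilarity is equality. The quotient of any chain by bisimilarity is reduced.

\begin{lemma}\label{lem:bisim}
A DTMC and its bisimulation quotient satisfy the same sentences. In a reduced DTMC, each state $s$ has a quantifier-free formula $\mathit{at}_s(\sigma)$ that holds exactly when $\sigma$ is at $s$. These formulas have depth at most $\delta$, the least $k$ for which $\approx_k$ is equality.
\end{lemma}

\begin{proof}
The coordinatewise quotient map is surjective, and it sends the path distribution from a tuple to the path distribution from its image. The first claim follows by induction on formulas. Each $\approx_0$-class is defined by a conjunction of literals. Each $\approx_{k+1}$-class is defined by the formula of its $\approx_k$-class together with equations $\pr(\X\theta)=c_\theta$, where $\theta$ ranges over the formulas of the $\approx_k$-classes.\qed
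\end{proof}

It thus suffices to classify reduced chains. Note that $\delta<|S|$, and $\delta=0$ if all labels are distinct.

By a \emph{component} we mean a strongly connected component that contains a cycle. It is \emph{closed} if no transition leaves it. A component $C$ of period $\tau$ splits into cyclic classes $C_j$, $j\in\mathbb{Z}_\tau$, such that transitions within $C$ lead from $C_j$ to $C_{j+1}$. Its \emph{blocks} are the submatrices of $\tpm$ with rows $C_j$ and columns $C_{j+1}$. We call $C$ \emph{memoryless} if every block has rank one.

\begin{definition}
A reduced DTMC is
\begin{itemize}
\item \emph{rewritable} if some component is not memoryless,
\item \emph{write-once} if all components are memoryless and some component is not closed, and
\item \emph{read-only} if all components are memoryless and closed.
\end{itemize}
\end{definition}

\paragraph{Example.} The chains in~\eqref{eq:three} are rewritable, write-once, and read-only, in this order. In general, the quotient of a chain and its kind can be computed in polynomial time.

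\begin{theorem}\label{thm:tri}
Fix a reduced DTMC $\dtmc$ with rational probabilities and a number $\kappa\ge1$. Let $\delta$ be as in Lemma~\ref{lem:bisim}.
\begin{enumerate}
\item If $\dtmc$ is rewritable, then $\MC(\dtmc,\kappa,d)$ is $\PSPACE$-complete for all $d$ with $\delta+1\le d\le\infty$. Hardness holds without bounded until.
\item If $\dtmc$ is write-once, then $\MC(\dtmc,\kappa,\infty)$ is $\PSPACE$-complete, and $\MC(\dtmc,\kappa,d)\in\CH$ for every finite $d$. Moreover, $\MC(\dtmc,\kappa,\delta+k)$ is $\CP{k}$-hard for every $k\ge1$.
\item If $\dtmc$ is read-only, then $\MC(\dtmc,\kappa,\infty)\in\CH$.
\end{enumerate}
\end{theorem}

Unless $\CH=\PSPACE$, no chain satisfies two of these conclusions. The upper bounds allow binary step bounds, while the reductions use at most a constant step bound. So the theorem also holds with unary bounds. The rest of this section proves it.

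\subsection{Hardness for Rewritable Chains}

We build a reusable bit from a constant number of copies of the chain. The bit can change its value only by passing through an undefined value $*$. When all transition probabilities are positive, nothing prevents a direct jump. We therefore give signs to tuples and require only that direct jumps have signed weight zero.

\begin{definition}
A \emph{switch} for $\dtmc$ consists of a number $r$, a finite set $V$, a map $\val:V\to\{0,1,*\}$, pairwise disjoint sets $X_v\subseteq S^r$ for $v\in V$, a sign $\varepsilon:\bigcup_vX_v\to\{1,-1\}$ that takes the value $1$ somewhere on each $X_v$, and a nonnegative matrix $W$ on $V$, such that:
\begin{description}
\item[(S1)] $\sum_{y\in X_v}\tpm_r(x,y)\,\varepsilon(y)=\varepsilon(x)\,W(u,v)$ for all $u,v\in V$ and $x\in X_u$.
\item[(S2)] $W(u,v)=0$ whenever $\{\val(u),\val(v)\}=\{0,1\}$.
\item[(S3)] There are $z_0,z_1\in V$ and $\ell\ge1$ such that, for all $e,e'\in\{0,1\}$, the matrix $W$ has a walk of length $\ell$ from $z_e$ to $z_{e'}$. For $e=e'$, all vertices of this walk have value $e$.
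\end{description}
\end{definition}

\begin{lemma}\label{lem:switch}
Every rewritable DTMC has a switch.
\end{lemma}

\begin{proof}
Let $C$ be a component of period $\tau$ that is not memoryless.

\smallskip\noindent\emph{Case 1: some block has a zero entry $\tpm(s,t)=0$.}
Choose a closed walk $(w_k)_{k\in\mathbb{Z}_h}$ that visits all of $C$, with $w_k\in C_{k\bmod\tau}$. Its length $h$ is a multiple of $\tau$. Index the coordinates by $J=\{(k,k')\in\mathbb{Z}_h^2\mid k\equiv k'\pmod\tau\}$, so $r=|J|$. For $i\in\mathbb{Z}_h$, define tuples
\[
x^0_i(k,k')=w_{k+i},\qquad x^1_i(k,k')=w_{k'+i}.
\]
Each of $(x^0_i)_i$ and $(x^1_i)_i$ is a closed walk of $\tpm_r$.

There is no transition from any $x^0_i$ to any $x^1_j$. If $j\not\equiv i+1\pmod\tau$, the cyclic classes exclude it. Otherwise, choose $k,k'$ with $w_{k+i}=s$ and $w_{k'+j}=t$. Then $k'+j\equiv k+i+1\pmod\tau$, so $(k,k')\in J$, and this coordinate contributes the factor $\tpm(s,t)=0$. By symmetry, there is no transition from any $x^1_i$ to any $x^0_j$. The two walks are disjoint, since $x^0_i=x^1_j$ would give a transition from $x^0_{i-1}$ to $x^1_j$.

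Let $V=C^J$, $X_v=\{v\}$, and $\varepsilon=1$, and let $W$ be the restriction of $\tpm_r$ to $V$. Give the tuples $x^e_i$ the value $e$ and all others the value $*$. Then (S1) and (S2) hold. For (S3), let $z_e=x^e_0$. In each coordinate, $z_0$ and $z_1$ lie in the same cyclic class. For every sufficiently large multiple $\ell$ of $h$, any two states of one cyclic class are joined by a walk of length $\ell$ in $C$. This gives the walks for $e\ne e'$. For $e=e'$, repeat the closed walk $(x^e_i)_i$.

\smallskip\noindent\emph{Case 2: all blocks are positive.}
Some block has a nonzero $2\times2$ minor. After renumbering the classes, there are distinct $s,s'\in C_0$ and distinct $t,t'\in C_1$ such that the positive numbers
\[
\alpha=\tpm(s,t)\tpm(s',t'),\qquad\beta=\tpm(s,t')\tpm(s',t)
\]
differ. Let $\ell=3\tau$. For $k\in\mathbb{Z}_\ell$, choose $w_k,w'_k\in C_{k\bmod\tau}$ with $(w_0,w'_0)=(s,s')$, $(w_1,w'_1)=(t,t')$, and $w_k=w'_k$ for all other $k$.

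Let $V$ consist of the pairs $(A,i)$ with $\emptyset\ne A\subseteq\{0,1\}$ and $i\in\mathbb{Z}_\ell$. Set $\val(\{e\},i)=e$ and $\val(\{0,1\},i)=*$. For $v=(A,i)$, define two tuples with coordinates $(e,k)\in\{0,1\}\times\mathbb{Z}_\ell$:
\[
x_v(e,k)=w_{k+i},\qquad
x'_v(e,k)=\begin{cases}w'_{k+i}&\text{if }e\in A,\\w_{k+i}&\text{otherwise.}\end{cases}
\]
They differ exactly on $A\times\{-i,1-i\}$. As $\ell\ge3$, this set determines $v$. Hence the four-element sets
\[
X_v=\{(x_v,x'_v),(x'_v,x_v)\}^2\subseteq S^{8\ell}
\]
are pairwise disjoint. Give the half $(x_v,x'_v)$ the sign $1$ and the half $(x'_v,x_v)$ the sign $-1$, and let $\varepsilon$ be the product of the signs of the two halves. With $T=\tpm_{2\ell}$, put
\begin{equation}\label{eq:minor}
\Delta(u,v)=T(x_u,x_v)\,T(x'_u,x'_v)-T(x_u,x'_v)\,T(x'_u,x_v).
\end{equation}
The sum in (S1) factors over the two halves, and each half of $x$ contributes its own sign times $\Delta(u,v)$. So (S1) holds with $W(u,v)=\Delta(u,v)^2\ge0$.

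Let $u=(A,i)$ and $v=(A',j)$. A coordinate on which $x_u$ and $x'_u$ agree, or on which $x_v$ and $x'_v$ agree, contributes the same factor to both products in~\eqref{eq:minor}. If $A\cap A'=\emptyset$, all coordinates are of this kind, so $\Delta(u,v)=0$. This proves (S2).

Now let $j=i+1$ and $A\cap A'\ne\emptyset$. All factors are entries of blocks and hence positive. The only coordinates not of the above kind are $(e,-i)$ with $e\in A\cap A'$. Each contributes $\alpha$ to the first product and $\beta$ to the second. So $\Delta(u,v)$ is a positive multiple of $\alpha^{|A\cap A'|}-\beta^{|A\cap A'|}\ne0$. For (S3), take $z_e=(\{e\},0)$ and increase $i$ by one in each step. At the intermediate vertices, use $A=\{e\}$ if $e=e'$, and $A=\{0,1\}$ otherwise.\qed
\end{proof}

\begin{lemma}\label{lem:rewritable}
If a reduced DTMC $\dtmc$ has a switch, then $\MC(\dtmc,1,\delta+1)$ is $\PSPACE$-hard, even without bounded until.
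\end{lemma}

\begin{proof}
We reduce from the following $\PSPACE$-complete problem~\cite{gkmp09}:
\begin{quote}
\emph{Given a 3-CNF formula $F$ over $N$ variables and two satisfying assignments $c$ and $c'$, can $c$ be changed into $c'$ by flipping one variable at a time, so that $F$ remains satisfied throughout?}
\end{quote}
We first delete all clauses that contain complementary literals. Call $\mathbf{v}\in V^N$ \emph{safe} if every clause has a literal made true by the partial assignment $(\val(v_1),\dots,\val(v_N))$, where $*$ makes neither literal true. Write $\mathbf{z}_c=(z_{c_1},\dots,z_{c_N})$.

We claim that the answer is yes if and only if the Kronecker power $W^{\otimes N}$ has a walk from $\mathbf{z}_c$ to $\mathbf{z}_{c'}$ through safe vectors. Suppose that such a walk exists. The completions of the partial assignment of a safe vector form a subcube of satisfying assignments. By (S2), consecutive subcubes intersect. The first is $\{c\}$ and the last is $\{c'\}$, so the answer is yes. Conversely, consider two satisfying assignments that differ only in variable $i$. Every clause has a true literal on some other variable, as no clause contains both literals of variable $i$. Running the walks of (S3) in all $N$ coordinates therefore visits only safe vectors. Concatenating these walks proves the claim.

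We use $rN$ state variables, divided into $N$ groups of size $r$. By Lemma~\ref{lem:bisim}, any property of one group is a Boolean combination of a constant number of formulas $\mathit{at}_s$. Hence the following have formulas of polynomial size and depth at most $\delta$:
\begin{itemize}
\item $\mathit{start}$: each group $i$ equals a fixed element of $X_{z_{c_i}}$ with sign $1$;
\item $\mathit{goal}$: each group $i$ lies in $X_{z_{c'_i}}$;
\item $\mathit{run}$: $\mathit{goal}$ fails, each group $i$ lies in some $X_{v_i}$, and $(v_1,\dots,v_N)$ is safe;
\item $\mathit{even}$: the number of groups with sign $-1$ is even.
\end{itemize}
For $\mathit{even}$, we use the balanced parity formula with $O(N^2)$ leaves. The reduction outputs
\[
\exists\sigma_1\dots\exists\sigma_{rN}.\ \mathit{start}\wedge
\Big(\pr\big(\mathit{run}\U(\mathit{goal}\wedge\mathit{even})\big)>
\pr\big(\mathit{run}\U(\mathit{goal}\wedge\neg\mathit{even})\big)\Big).
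\]

Exactly one tuple satisfies $\mathit{start}$. At that tuple, the difference of the two probabilities is a sum over the finite paths that satisfy $\mathit{run}$ before their last position and $\mathit{goal}$ at it. Each path contributes its probability times the product of the signs of its final groups. The sum converges absolutely, since these paths define disjoint events. Collect the paths with the same sequence $\mathbf{v}^0,\dots,\mathbf{v}^k$ of vectors in $V^N$, and apply (S1) in each group, from the last step backwards. The difference becomes
\[
\sum_{k\ge0}\ \sum_{\mathbf{v}^0,\dots,\mathbf{v}^k}\ \prod_{j=0}^{k-1}W^{\otimes N}(\mathbf{v}^j,\mathbf{v}^{j+1}),
\]
where the sequences consist of safe vectors, start at $\mathbf{z}_c$, and end at their first visit to $\mathbf{z}_{c'}$. All terms are nonnegative. By the claim, the sum is positive if and only if the answer is yes.\qed
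\end{proof}

\subsection{Hardness for Write-Once Chains}

Here a bit is recorded by which of two copies has left a component. As in von Neumann's procedure for biased coins~\cite{vn51}, symmetry makes the two outcomes equally likely.

\begin{lemma}\label{lem:once}
Let $\dtmc$ be reduced and have a component that is not closed. Then $\MC(\dtmc,1,\infty)$ is $\PSPACE$-hard, and $\MC(\dtmc,1,\delta+k)$ is $\CP{k}$-hard for every $k\ge1$.
\end{lemma}

\begin{proof}
We reduce from the truth of formulas $\mathsf{C}^{\ge h_1}Y_1\dots\mathsf{C}^{\ge h_k}Y_k.\,F$. Here $F$ is a Boolean formula, the $Y_i$ are disjoint blocks of its variables, the $h_i$ are written in binary, and $\mathsf{C}^{\ge h}Y$ means ``for at least $h$ assignments to $Y$''. For fixed $k$, this problem is $\CP{k}$-hard~\cite{wagner86}. For unbounded $k$, it includes quantified Boolean formulas.

Let $C$ be a component with a state $s$ that has a transition leaving $C$. Let $\ell\geq1$ be the length of a closed walk through $s$. For each Boolean variable $y$, take state variables $\sigma^0_y$ and $\sigma^1_y$, and let $\mathit{out}(\sigma)=\bigvee_{t\notin C}\mathit{at}_t(\sigma)$. For $0\le i\le k$, let $\mathit{ok}_i$ state that
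\begin{itemize}
\item for $y\in Y_1\cup\dots\cup Y_i$, exactly one of $\sigma^0_y,\sigma^1_y$ is outside $C$, and
\item for all other $y$, both are at $s$.
\end{itemize}
A tuple satisfying $\mathit{ok}_i$ encodes the assignment to $Y_1\cup\dots\cup Y_i$ that makes $y$ true if and only if $\mathit{out}(\sigma^1_y)$ holds. We consider only tuples reachable from $(s,\dots,s)$. From these, a copy outside $C$ never enters $C$.

Start at such a tuple satisfying $\mathit{ok}_{i-1}$, and consider the event that $\mathit{ok}_i$ holds after exactly $\ell$ steps. It has positive probability: a copy in $C$ can stay in $C$, and a copy at $s$ can either return to $s$ or leave $C$. Conditioned on this event, the old assignment is preserved. Also, the assignment to $Y_i$ is uniformly distributed, since exchanging the two copies of any $y\in Y_i$ preserves both the starting tuple and the event.

Let $\chi_k$ be $F$ with each $y$ replaced by $\mathit{out}(\sigma^1_y)$, and define
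\[
\chi_{i-1}=\Big(\pr\big(\F^{[\ell,\ell]}(\mathit{ok}_i\wedge\chi_i)\big)\ \ge\ \frac{h_i}{2^{|Y_i|}}\cdot\pr\big(\F^{[\ell,\ell]}\mathit{ok}_i\big)\Big).
\]
By downward induction, $\chi_i$ holds at a reachable $\mathit{ok}_i$-tuple if and only if the encoded assignment satisfies $\mathsf{C}^{\ge h_{i+1}}Y_{i+1}\dots\mathsf{C}^{\ge h_k}Y_k.\,F$. The reduction outputs the existential closure of $\mathit{ok}_0\wedge\chi_0$. Its depth is at most $\delta+k$. Its size is polynomial, also in $k$, because $\chi_i$ occurs once in $\chi_{i-1}$.\qed
\end{proof}

\subsection{Upper Bounds in the Counting Hierarchy}

Call a rational-valued function of a string $w$ \emph{definable} if it can be written with an integer numerator and a positive integer denominator of $2^{\mathrm{poly}(|w|)}$ bits, whose signs and $i$th bits can be decided in $\CH$ from $w$ and the binary number $i$. Polynomial-time functions are definable, and so are case distinctions between definable functions by a predicate in $\CH$.

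We use the following known fact: if $f(w,u)$ is definable, then so are its sum and its product over all strings $u$ of a given polynomial length. For integers, this is the exponential scaling~\cite{abkm09,buergisser09} of the theorem that iterated addition and multiplication are in \textsf{DLOGTIME}-uniform $\mathsf{TC}^0$~\cite{hab02}. It extends to fractions by taking the product of all denominators. Quotients by nonzero definable values are then definable as well. So is the value of a $\{+,-,\cdot\}$-expression that is part of the input and has definable leaves, since it expands into a sum of at most exponentially many signed products of leaves.

Each use of these rules may raise the level of the hierarchy, so we must nest them only a constant number of times.

\begin{lemma}\label{lem:definable}
Fix a DTMC whose components are all memoryless. Suppose that a string $w$ specifies $n\le|w|$, binary bounds $k_1\le k_2$, and sets $Z_1,Z_2\subseteq S^n$, and that $y\in Z_i$ can be decided in $\CH$ from $(w,y)$. Then the probabilities of $\X Z_2$, $Z_1\BU Z_2$, and $Z_1\U Z_2$ from $x\in S^n$ are definable functions of $(w,x)$.
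\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:next}. Let $H$ be either of the diagonal matrices $D_1$ and $D$, and write $H(x)$ for its entry at $x$. Call a step from $x$ to $y$ \emph{internal} if, for every $i$, the states $x_i$ and $y_i$ lie in a common component. Split $H\tpm_n=B+E$, where $B$ contains the internal steps. Any other transition moves some coordinate into a new strongly connected component. Hence a walk has at most $n|S|$ steps from $E$.

We first compute the powers of $B$. A state in a component indexes a row of exactly one block and a column of exactly one block. Since blocks have rank one, there are nonnegative rationals $f(s),g(s)$ such that $\tpm(s,t)=f(s)g(t)$ for all entries of all blocks. Extend $f$ and $g$ to tuples by multiplication.

If some coordinate of $x$ lies in no component, row $x$ of $B$ is zero. Otherwise, let $[x]\subseteq S^n$ be the product of the cyclic classes of its coordinates, and let $[x]+j$ be obtained by advancing each class $j$ times. For such a product $\Gamma$, put $\omega(\Gamma)=\sum_{y\in\Gamma}g(y)H(y)f(y)$. By induction on $k\ge1$,
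\begin{equation}\label{eq:power}
B^k(x,y)=\begin{cases}H(x)f(x)\,g(y)\prod_{j=1}^{k-1}\omega([x]+j)&\text{if }y\in[x]+k,\\0&\text{otherwise.}\end{cases}
\end{equation}
So $B^k(x,y)$ is definable, with $k$ in binary. Next,
\[
(B+E)^k=\sum_{j=0}^{n|S|}\ \sum_{m_0+\dots+m_j=k-j}B^{m_0}EB^{m_1}\cdots EB^{m_j}.
\]
An entry of the right side is a single sum, over $j$, the $m_i\geq0$, and the intermediate tuples, of products of polynomially many definable values. The summation index has polynomial length. Thus the entries of $(H\tpm_n)^k$ are definable, and so are those of~\eqref{eq:bounded}.

For the unbounded until, let $H=D$ and $G=\sum_{k\ge0}B^k$. We compute in $[0,\infty]$ with $0\cdot\infty=0$. Let $\tau$ be a common multiple of all periods. Put $\gamma(x)=\prod_{j=1}^{\tau}\omega([x]+j)$, or $\gamma(x)=0$ if $[x]$ is undefined. By~\eqref{eq:power}, $B^{k+\tau}(x,y)=\gamma(x)B^k(x,y)$ for $k\ge1$, and hence
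\[
G(x,y)=I(x,y)+\Big(\sum_{k=1}^{\tau}B^k(x,y)\Big)\sum_{i\ge0}\gamma(x)^i.
\]
Finiteness of an entry can therefore be decided in $\CH$, and the finite entries are definable. Rearranging nonnegative terms gives
\[
\sum_{k\ge0}(D\tpm_n)^k\bv=\sum_{j=0}^{n|S|}(GE)^jG\,\bv.
\]
The entries on the left are probabilities. So, when an entry on the right is expanded, every product with an infinite factor also has a zero factor. We may thus replace the infinite entries of $G$ by $0$. What remains is again a single sum of products of definable values, with an index of polynomial length.\qed
\end{proof}

\begin{lemma}\label{lem:depth}
If all components of $\dtmc$ are memoryless, then $\MC(\dtmc,\kappa,d)\in\CH$ for all finite $\kappa$ and $d$.
\end{lemma}

\begin{proof}
We show by induction on $d$ that $x\models\theta$ can be decided in $\CH$ for quantifier-free $\theta$ of depth at most $d$. For $d=0$, this takes polynomial time. At depth $d+1$, the operands of the outermost probability operators have depth at most $d$. By Lemma~\ref{lem:definable}, the values of these operators are definable, and hence so are the expressions built from them. One language in $\CH$ thus decides all outermost comparisons, and $\theta$ is evaluated in polynomial time with that oracle. Finally, the $\kappa$ quantifier blocks add at most $\kappa$ levels.\qed
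\end{proof}

In this proof, the level grows with $d$. For read-only chains, we avoid the growth by summarizing each probability operator in polynomially many bits.

\begin{lemma}\label{lem:readonly}
If $\dtmc$ is read-only, then $\MC(\dtmc,\kappa,\infty)\in\CH$ for every $\kappa$.
\end{lemma}

\begin{proof}
The \emph{height} of a state is the largest number of states outside components on a walk from it. It is at most $|S|$. The height of a tuple is the maximum height of its coordinates. Since components are closed, a transition decreases the height of a tuple unless it is $0$, in which case it remains $0$. Let $T_h$ be the set of pairs $(\theta,x)$ such that $\theta$ is quantifier-free, $x$ has height at most $h$, and $x\models\theta$. We prove $T_h\in\CH$ by induction on $h$. This suffices, as $|S|$ and $\kappa$ are constants. We regard $\X\psi_2$ as having the operands $\psi_1=\tru$ and $\psi_2$.

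\smallskip\noindent\emph{Height $0$.}
The rows of a block are proportional and sum to $1$, so they are equal. Hence the positions $j=1,2,\dots$ of a path from $x$ are independent. Position $j$ has a product distribution $\mu_\Gamma$ on $\Gamma=[x]+j$ that depends only on $\Gamma$. Let $\mathcal{O}=\{[x]+j\mid0\le j<\tau\}$, with $\tau$ a common multiple of the periods.

The \emph{profile} of a probability operator lists, for each $\Gamma\in\mathcal{O}$, the $\mu_\Gamma$-probabilities of $\psi_1$, of $\psi_1\wedge\neg\psi_2$, and of $\psi_2$. These are integer multiples of $q^{-n}$, where $q$ is a common denominator of $\tpm$. So a profile has polynomial length.

Let $y\in\bigcup\mathcal{O}$, and let $a_j,a'_j,b_j$ be the probabilities of these three formulas at position $j$ of a path from $y$. For $j=0$, they are given by the truth values of the operands at $y$. For $j\ge1$, they have period $\tau$ and are read from the profile. By independence, the values at $y$ of next, bounded until, and until are
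\[
b_1,\qquad
\Big(\prod_{i<k_1}a_i\Big)\sum_{j=k_1}^{k_2}b_j\prod_{k_1\le i<j}a'_i,\qquad
\sum_{j\ge0}b_j\prod_{i<j}a'_i.
\]
In the last series, the terms with $j\ge1$ form $\tau$ geometric series with ratio $a'_1\cdots a'_\tau$. If this ratio is $1$, all these terms vanish. So all three values are definable functions of $y$, the bounds, the profile, and the two truth values.

It follows that one language $\Omega\in\CH$, independent of $\theta$, decides a comparison at $y$ when these data are supplied for its outermost operators. Given the profiles of all operators in a subformula, we can then evaluate that subformula at $y$ from the inside out, in polynomial time with oracle $\Omega$. Consequently, given the profiles of the operators inside $\psi_1$ and $\psi_2$, each entry of the next profile, multiplied by $q^n$, is a $\#\mathsf{P}^\Omega$ function: it counts the relevant $y\in\Gamma$ with the integer weights $q^n\mu_\Gamma(y)$. We compute and store the profiles one after another, and then evaluate $\theta$ at $x$. This gives $T_0\in\mathsf{P}^{\#\mathsf{P}^\Omega}\subseteq\CH$.

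\smallskip\noindent\emph{Height $h+1$.}
Let $x$ have height exactly $h+1$. All later positions of a path from $x$ have height at most $h$. Consider an operator, and suppose that the truth values of its operands at $x$ are supplied as input. Let $Z_i$ consist of the tuples of height at most $h$ that satisfy $\psi_i$, together with $x$ if the supplied value of $\psi_i$ is true. Membership in $Z_i$ is in $\CH$, since $T_h$ is. Replacing $\psi_i$ by $Z_i$ does not change the value of the operator at $x$, so this value is definable by Lemma~\ref{lem:definable}. Again, one language in $\CH$ decides every comparison at $x$ from the supplied truth values. With this oracle, we evaluate all subformulas at $x$ from the inside out in polynomial time. Hence $T_{h+1}\in\CH$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tri}]
Membership in $\PSPACE$ is Theorem~\ref{thm:pspace}. Part~1 follows from Lemmas~\ref{lem:switch} and~\ref{lem:rewritable}, part~2 from Lemmas~\ref{lem:once} and~\ref{lem:depth}, and part~3 is Lemma~\ref{lem:readonly}.\qed
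\end{proof}

\section{Related Work}\label{sec:related}

\emph{Probabilistic hyperlogics.} The closest work is~\cite{ab18}. Theorem~\ref{thm:pspace} matches its lower bound, Theorem~\ref{thm:pl} sharpens its polynomial-time bound, and Theorem~\ref{thm:tri} identifies, unless $\CH=\PSPACE$, exactly the chains on which its lower bound survives without alternation. Later work has largely changed the model or the logic. \'Abrah\'am et al.~\cite{abbd20} and Dimitrova et al.~\cite{dft20} quantify over schedulers of Markov decision processes, which leads to undecidability. Gerlach et al.~\cite{gwabj26} study decidable relational properties of such processes. Wang et al.~\cite{wnbp21} give statistical algorithms for HyperPCTL$^*$. Carelli and Finkbeiner~\cite{cf26} introduce a logic with conditioning, whose full model checking problem is undecidable on Markov chains.

\emph{Space-efficient model checking.} Courcoubetis and Yannakakis~\cite{cy95} proved that almost-sure LTL model checking of Markov chains is in $\PSPACE$. Obtaining polynomial space by running a parallel algorithm on an exponentially large object is a known method. Baier et al.~\cite{bkkmw} use it for Markov chains and LTL, and Kiefer et al.~\cite{ksw21} for branching processes. Theorem~\ref{thm:pspace} applies it at each node of the formula. The hardness in Theorem~\ref{thm:pl} is folklore; related $\PL$-completeness results for finite-horizon problems are due to Mundhenk et al.~\cite{mgla00}.

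\emph{Reconfiguration and counting.} The source problem in Lemma~\ref{lem:rewritable} comes from Gopalan et al.~\cite{gkmp09}. The observation behind~\eqref{eq:minor}, that a signed sum over independent copies of a chain is a determinant, goes back to Karlin and McGregor~\cite{km59}. Arithmetic on exponentially long numbers in $\CH$ was developed by Allender et al.~\cite{abkm09} and B\"urgisser~\cite{buergisser09}. We know of no earlier classification of fixed Markov chains by the complexity of checking probabilistic hyperproperties.

\section{Conclusion and Future Work}\label{sec:concl}

We showed that HyperPCTL model checking on finite rational DTMCs is $\PSPACE$-complete, and that $\PL$ is the tight bound for fixed formulas. For prenex formulas of bounded alternation, the memory available in the cycles of a fixed chain determines which of three cases applies.

Two questions remain. We have not determined the exact level of the counting hierarchy for individual read-only chains, or for write-once chains at a given depth. Also, our reduction for chains with positive blocks relies on exact cancellation, and the difference that it tests can be doubly exponentially small. It would be interesting to classify fixed chains when the compared values are promised to be well separated.

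\end{document}
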